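# Topological Limits on the Boundedness of Iterates in a Semi-Penalty Norm-Relaxed Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem for the norm-relaxed algorithm of Jian, Wei, Zeng and Pan assumes linearly independent constraint gradients on the Mayne–Polak relaxed set. It also assumes that the iterates are bounded. Let $X$ be a compact manifold defined by $m$ regular smooth equations in $n\ge2$ variables. We determine when the equations can be chosen so that the first assumption holds and the second is automatic, for every starting point in the relaxed set and every smooth objective bounded below. This is possible if and only if $X$ bounds a properly embedded copy of $X\times[0,\infty)$ with trivial normal bundle. For one equation the condition means that $X$ is a homotopy sphere. For two equations in three variables it means that $X$ is a trivial link. All such manifolds $X$ satisfy it if and only if $2m\ge n+2$. When it fails, every choice of equations either violates linear independence or admits a run that tends to infinity for some coercive objective. One more variable and one more equation always remove the obstruction.

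**Keywords** Operations research, equality constraints, semi-penalty function, norm-relaxed algorithm, global convergence, topological obstruction

## 0 Introduction

We study the reach of the global convergence theory of semi-penalty methods for the problem

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in I_1;\qquad g_j(x)=0,\ j\in I_2,
$$

where $x\in R^n$. Its feasible set is denoted by $X$.

In 1976, Mayne and Polak [1] made (P) accessible to feasible direction methods by passing to

$$
(\mathrm P_c)\qquad \min F_c(x)=f(x)+c\,v(x)\quad\text{s.t.}\quad x\in X^+,
$$

where

$$
v(x)=-\sum_{j\in I_2}g_j(x),\qquad X^+=\{x:\ g_j(x)\le0,\ j\in I_1\cup I_2\}.
$$

Later algorithms built on this device include those of [2, 3]. Jian, Wei, Zeng and Pan [4] combined it with a norm-relaxed subproblem and a working set. They proved global convergence when the gradients of the equalities and the active inequalities are independent throughout $X^+$, the matrices are uniformly positive definite, and the iterates are bounded.

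The last hypothesis concerns the output of the algorithm, and one would like to derive it from the data. Adding bounds on all variables does not achieve this, because it always destroys the independence hypothesis (Lemma 1.1). One can still rewrite the equations, which changes $X^+$ but not the optimization problem. We ask for which feasible sets some choice of equations makes boundedness automatic.

The closest earlier results are topological. If the smallest singular value of the constraint Jacobian is bounded away from zero on all of $R^n$, then the constraint map is a fibration [5], so a compact feasible set is a single point. Miyoshi [6] and Hector and Peralta-Salas [7] studied level sets of maps that have full rank on the whole space. Wilson [8] proved that level surfaces of a Lyapunov function of a stable equilibrium are homotopy spheres; the necessity argument in our Theorem 3.1 is of this type. Yao et al. [9] added a coordinate to remove singular points of path-following vector fields.

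These works concern maps on the whole space or continuous flows. Here regularity is required only over one orthant, and the dynamics is a discrete algorithm with a line search and a varying penalty. For compact smooth manifolds given by $m$ regular equations in $n\ge2$ variables, call the equations *safe* if the independence hypothesis holds and all runs are bounded for all smooth objectives bounded below. The main results are as follows:

- Safe equations exist if and only if $X$ has an infinite collar, in the sense of Definition 2.1 (Theorem 2.1).
- For $m=1$ this holds exactly for homotopy spheres. For $(n,m)=(3,2)$ it holds exactly for trivial links (Theorems 3.1 and 3.2).
- It holds for every $X$ if and only if $2m\ge n+2$, and it always holds after one variable is added (Theorem 3.3).
- If $m=1$, $X$ is not a homotopy sphere, and the constraint satisfies the independence hypothesis with bounded first and second derivatives, then a divergent run exists even for $f\equiv0$ and a suitable constant matrix (Theorem 4.1).
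- The rotation group $SO(3)$ needs exactly six variables for safe equations, although five suffice for the independence hypothesis (Theorem 5.1).

The topological tools are classical. Transversality and tubular neighborhoods are used as in [10], and deeper results are stated where needed.

## 1 Description of algorithm

Except in Lemma 1.1 and Remark 1, we take $I_1=\emptyset$ and $I_2=\{1,\dots,m\}$. Smooth means $C^\infty$. The set $X\subset R^n$, $n\ge2$, is a nonempty compact smooth submanifold without boundary, of codimension $m\ge1$. Write

$$
g=(g_1,\dots,g_m)^T,\qquad N(x)=(\nabla g_1(x),\dots,\nabla g_m(x)),\qquad \mathbf 1=(1,\dots,1)^T,
$$

and let $E$ be the identity matrix. A *description* of $X$ is a smooth map $g:R^n\to R^m$ such that $g^{-1}(0)=X$ and $N$ has rank $m$ on $X$.

The hypotheses of [4] are the following.

**Assumption A1** The problem functions are continuously differentiable on $X^+$.

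**Assumption A2** At every point of $X^+$, the gradients of all equalities and all active inequalities are linearly independent.

**Assumption A3** The iterates are bounded, and the matrices satisfy $aE\preceq B_k\preceq bE$ for some $b\ge a>0$.

Fix arbitrary parameters $a_0,c_{-1},\iota,r,\xi,\zeta,\gamma_0,\dots,\gamma_m>0$, $\alpha\in(0,\frac12)$, $\beta,\nu\in(0,1)$, $\tau\in(2,3)$, and $\delta_1,\delta_2\ge0$ not both zero. Put $\gamma=(\gamma_1,\dots,\gamma_m)^T$ and $\Gamma=\mathbf 1^T\gamma$. Equalities always belong to the working set, so the algorithm of [4] takes the following form, with $N=N(x^k)$.

**Algorithm**

**Step 0.** Choose $x^0\in X^+$. Set $\eta_0=a_0$ and $k=0$.

**Step 1.** Let $\pi=-(N^TN)^{-1}N^T\nabla f(x^k)$ and $s_k=\|\pi\|_\infty+\iota$. Set

$$
c_k=\begin{cases}\max\{s_k,\ c_{k-1}+r\},& s_k>c_{k-1},\\ c_{k-1},& s_k\le c_{k-1}.\end{cases}\tag{1.1}
$$

**Step 2.** Find the unique solution $(z_k,d^k)$ of

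$$
\min\ \gamma_0z+\tfrac12d^TB_kd\quad\text{s.t.}\quad \nabla F_{c_k}(x^k)^Td\le\gamma_0z,\quad g(x^k)+N^Td\le\eta_kz\gamma. \tag{1.2}
$$

Stop if $d^k=0$.

**Step 3.** Put

$$
w=\eta_kz_k\gamma-g(x^k)-N^Td^k,\qquad \tilde g=g(x^k+d^k)+w,
$$
$$
\psi=\max\{\|d^k\|^\tau,\ \eta_k^\nu|z_k|\,\|d^k\|\},\qquad G=\operatorname{diag}\big(|g_j(x^k)|(w_j+\eta_k|z_k|+\|d^k\|)\big).
$$

Solve $B_k\tilde d^k+Nh=0$, $N^T\tilde d^k-Gh=-\psi\mathbf 1-\tilde g$. If $\|\tilde d^k\|>\|d^k\|$, replace $\tilde d^k$ by $0$.

**Step 4.** Let $x^{k+1}=x^k+td^k+t^2\tilde d^k$ for the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$
x^{k+1}\in X^+,\qquad F_{c_k}(x^{k+1})\le F_{c_k}(x^k)+\alpha t\nabla F_{c_k}(x^k)^Td^k. \tag{1.3}
$$

**Step 5.** Set $\eta_{k+1}=\min\{a_0,\delta_1\|d^k\|^\xi+\delta_2|z_k|^\zeta\}$, choose $B_{k+1}$, increase $k$, and return to Step 1.

The stationarity conditions of (1.2), with multipliers $\mu_0\ge0$ and $\mu\ge0$, are

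$$
\gamma_0\mu_0+\eta_k\gamma^T\mu=\gamma_0,\qquad B_kd^k+\mu_0\nabla F_{c_k}(x^k)+N\mu=0. \tag{1.4}
$$

For $B_k=bE$, the correction before any replacement is

$$
\tilde d^k=-N(N^TN+bG)^{-1}(\psi\mathbf 1+\tilde g). \tag{1.5}
$$

A *run* is a sequence generated with matrices as in A3. By [4, Lemma 2.1 and Theorem 2.1], under A1–A3 the parameter $c_k$ is eventually constant and every accumulation point is a KKT point of (P).

**Definition 1.1** A description is *safe* if it satisfies A2 and every run is bounded for every smooth objective that is bounded below.

We begin with two elementary facts.

**Lemma 1.1** Consider (P) with smooth data and $I_2\ne\emptyset$, inequalities being allowed. If A2 holds, then $X^+$ has no compact component.

**Proof** Let $x$ maximize $v$ on such a component. By A2, the equalities and active inequalities form part of a coordinate system at $x$. Decrease one equality function and keep the other coordinates fixed. The resulting curve stays in $X^+$ and increases $v$, a contradiction. □

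**Lemma 1.2** A description is safe if it satisfies A2 and all sets $\{x\in X^+:v(x)\le T\}$ are bounded.

**Proof** Adding a constant to $f$ does not change a run, so assume $f\ge0$. Since $c_k$ is nondecreasing and $\nabla F_{c_k}(x^k)^Td^k\le0$, (1.3) gives

$$
\frac{f(x^{k+1})}{c_{k+1}}+v(x^{k+1})\le\frac{F_{c_k}(x^{k+1})}{c_k}\le\frac{f(x^k)}{c_k}+v(x^k).
$$

Hence $v(x^k)$ is bounded. □

## 2 Global convergence and collars

In this section we reduce the existence of a safe description to a property of $X$ alone.

**Definition 2.1** An *infinite collar* of $X$ is a proper smooth embedding $\phi:X\times[0,\infty)\to R^n$ with $\phi(x,0)=x$ whose image has trivial normal bundle.

**Lemma 2.1** Let $W$ be a submanifold of $R^n$ that is closed as a subset, has boundary $X$, and has trivial normal bundle. Let $t:W\to[0,\infty)$ be smooth, without critical points, and zero exactly on $X$. Then $X$ has a description satisfying A2. If $t$ is proper, this description satisfies the hypotheses of Lemma 1.2.

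**Proof** Extend $W$ slightly beyond $X$ to a manifold $W'$, and extend $t$ so that it is negative on the added part. Let

$$
Y=\{y\in R^m:\ \mathbf 1^Ty=0,\ \|y\|\le2m\}.
$$

A sufficiently thin tubular neighborhood identifies $W'\times Y$ with a closed subset of $R^n$. On it define

$$
g^0=(1+t^2)y-t\mathbf 1. \tag{2.1}
$$

This formula is a diffeomorphism from $R\times\mathbf 1^\perp$ onto $R^m$. If $g^0\le0$, summing the components gives $t\ge0$. Then $y_j\le\frac12$ for all $j$, so $\|y\|\le\|y\|_1\le m$.

Choose a smooth $\chi:W'\times Y\to[0,1]$ that equals $1$ near $W\times\{\|y\|\le m\}$ and $0$ near the boundary of $W'\times Y$. Put $g=\chi g^0+(1-\chi)\mathbf 1$, and set $g=\mathbf 1$ elsewhere.

Where $\chi<1$, some component of $g^0$ is positive, and so is the same component of $g$. Thus $g=g^0$ near $X^+$. It follows that $g^{-1}(0)=X$, that A2 holds, and that $v=mt$ on $X^+$. □

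The next lemma turns a curve escaping to infinity into an exact run of the algorithm.

**Lemma 2.2** Let a description $g$ satisfy A2. Let $y:(\sigma_*,\sigma_0]\to R^n$, where $\sigma_*\ge0$, be a smooth curve with

$$
g(y(\sigma))=-\sigma\gamma,\qquad \|y(\sigma)\|\to\infty\ \text{ as }\sigma\downarrow\sigma_*.
$$

For every smooth $f_0$ and every $\varepsilon>0$, there is a smooth $f$ such that $|f-f_0|\le\varepsilon$ on $R^n$, $f=f_0$ near $X$, and the run from $y(\sigma_0)$ with $B_k\equiv E$ satisfies $\|x^k\|\to\infty$.

**Proof** At the iterates we keep the values of $f_0$ and prescribe new gradients. We first construct one iteration.

Suppose that the current point satisfies

$$
\|x-y(\sigma)\|\le\ell^{3/2}, \tag{2.2}
$$

that the current tilt is $\eta\in(0,a_0]$, and that the previous penalty parameter is $c_->0$. All estimates below are for $\ell\to0$. They are uniform in $x$, $\eta$, $c_-$, and in $\sigma$ on compact subsets of $(\sigma_*,\sigma_0]$. The sign $\sim$ means that the ratio tends to $1$.

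*The direction.* For $\lambda\in\{\ell,\ell/2,\ell/4\}$, put $\sigma'=\sigma-\lambda$, $\bar d=y(\sigma')-x$, $N=N(x)$, and

$$
d=\bar d-N(N^TN)^{-1}\big(g(x)+N^T\bar d+\sigma'\gamma\big),\qquad z=-\sigma'/\eta.
$$

Since $g(x+\bar d)=-\sigma'\gamma$, we have $d=\bar d+O(\ell^2)$. Also $y'(\sigma)\ne0$. Therefore

$$
x+d=y(\sigma')+O(\ell^2),\qquad g(x)+N^Td=\eta z\gamma,\qquad \|d\|\sim\lambda\|y'(\sigma)\|. \tag{2.3}
$$

Let $\Delta=\mathbf 1^TN^Td=v(x)-\sigma'\Gamma$, so that $\Delta\sim\Gamma\lambda$. Define

$$
\theta=\frac{\gamma_0\sigma'/\eta-\|d\|^2}{v(x)},\qquad
\mu_0=\frac{\eta(\|d\|^2+\theta\Delta)}{\gamma_0\sigma'},\qquad
q=-\frac{d+\theta N\mathbf 1}{\mu_0}.
$$

Then $\theta\sim\gamma_0/(\eta\Gamma)$ and $\mu_0\sim\lambda/\sigma$, so both are positive. Substitution gives

$$
\gamma_0\mu_0+\eta\theta\Gamma=\gamma_0,\qquad q^Td=\gamma_0z.
$$

If $\nabla F_c(x)=q$, then all constraints of (1.2) are active at $(z,d)$, and (1.4) holds with $\mu=\theta\mathbf 1$. So $(z,d)$ solves (1.2).

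*The choice of $\lambda$.* Let $\Lambda=-(N^TN)^{-1}N^Tq$. Its components satisfy

$$
\Lambda_j=\frac{\theta+O(\ell)}{\mu_0}\sim\frac{\gamma_0\sigma}{\eta\Gamma\lambda}\to\infty. \tag{2.4}
$$

Put $\hat c=\frac12(\max_j\Lambda_j+\iota)$. By (2.4), the three values of $\hat c$ differ pairwise by more than $r$. By (2.3), halving $\lambda$ divides $\psi$ by at least $2-o(1)$. Hence each of the conditions

$$
\hat c\notin(c_-,\,c_-+r),\qquad \psi\notin\big(\tfrac34\sigma\gamma_1,\ \tfrac54\sigma\gamma_1\big) \tag{2.5}
$$

excludes at most one value of $\lambda$. Choose a value that satisfies both.

*The penalty update.* Set $c=\max\{\hat c,c_-\}$ and prescribe $\nabla f(x)=p:=q+cN\mathbf 1$. Then $\pi=\Lambda-c\mathbf 1$, and Step 1 computes

$$
s=\max\{2\hat c-c,\ \ c-\min_j\Lambda_j+\iota\}.
$$

By (2.4), $s\le c$, with equality if $c=\hat c$. If $\hat c\le c_-$, rule (1.1) returns $c_-=c$. If $\hat c\ge c_-+r$, it returns $\hat c=c$. In both cases the algorithm uses $F_c$, and $\nabla F_c(x)=q$.

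*The correction.* Here $w=0$, the matrix $G$ is bounded, and $\tilde g=-\sigma\gamma+o(1)$. By (2.5), the first component of $\psi\mathbf 1+\tilde g$ has modulus at least $\sigma\gamma_1/5$. Thus the norm of (1.5) is bounded away from zero, while $d\to0$. Step 3 replaces the correction by $0$.

*The arc search.* By (2.3), $g(x+d)<0$. Suppose that $f=f_0$ at $x$ and at $x+d$. Using $c\ge\hat c$, (2.4) and $\alpha<\frac12$, we obtain

$$
F_c(x+d)-F_c(x)=O(\ell)-c\big(\Delta+O(\ell^2)\big)
\le-\big(\tfrac12-o(1)\big)\frac{\gamma_0\sigma}{\eta}\le\alpha\gamma_0z.
$$

So the unit step is accepted. For small $\ell$, the new point satisfies

$$
\|x+d-y(\sigma')\|\le(\ell/2)^{3/2},\qquad 0<v(x+d)<v(x). \tag{2.6}
$$

*The whole run.* The construction works for $\ell\le\ell_0(\sigma)$, where $\ell_0$ is locally bounded away from zero. We may assume $\ell_0(\sigma)\le\min\{1,(\sigma-\sigma_*)/2\}$. The function

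$$
\ell(\sigma)=\inf_{\sigma''}\big\{\ell_0(\sigma'')+\tfrac12|\sigma-\sigma''|\big\}
$$

is positive, at most $\ell_0$, and Lipschitz with constant $\frac12$.

Start at $x^0=y(\sigma_0)$. At iteration $k$ use $\ell=\ell(\sigma_k)$, and let $\sigma_{k+1}$ be the chosen $\sigma'$. Then $\ell(\sigma_{k+1})\ge\ell(\sigma_k)/2$, so (2.6) reproduces (2.2). Since $\sigma_k-\sigma_{k+1}\ge\ell(\sigma_k)/4$, we have $\sigma_k\downarrow\sigma_*$. Hence $\|x^k\|\to\infty$.

By (2.6), the points $x^k$ are distinct and lie outside $X$. Let $p^k$ be the prescribed gradients, and let $\chi$ be a compactly supported smooth function equal to $1$ near $0$. Define

$$
f(x)=f_0(x)+\sum_k\chi\Big(\frac{x-x^k}{\rho_k}\Big)\big(p^k-\nabla f_0(x^k)\big)^T(x-x^k).
$$

For small enough $\rho_k>0$, the supports are disjoint, locally finite and away from $X$, and $|f-f_0|\le\varepsilon$. Finally, $f(x^k)=f_0(x^k)$ and $\nabla f(x^k)=p^k$, as required. □

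**Theorem 2.1** The following statements are equivalent:

(i) $X$ has a safe description;

(ii) $X$ has a description satisfying A2 for which $v$ has bounded sublevel sets on $X^+$;

(iii) $X$ has an infinite collar.

Suppose that they fail, and let $g$ be any description satisfying A2. Then every smooth $f_0$ has arbitrarily close uniform approximations $f$, smooth and equal to $f_0$ near $X$, for which some run with $B_k\equiv E$ satisfies $\|x^k\|\to\infty$. If $f_0$ is coercive, then also $c_k\to\infty$.

**Proof** Lemma 2.1 gives (iii)⇒(ii), and Lemma 1.2 gives (ii)⇒(i).

Let $g$ satisfy A2, and put

$$
W=\{x:\ g(x)=-\sigma\gamma\ \text{for some }\sigma\ge0\},\qquad u=N(N^TN)^{-1}\gamma.
$$

The map $g$ is a submersion near the closed set $W$. So $W$ is a submanifold with boundary $X$ and trivial normal bundle. The field $u$ is tangent to $W$, and $\sigma$ decreases at unit speed along it.

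**Case I** Some trajectory of $u$ in $W$ does not reach $X$. Then it ceases to exist in finite time, so it leaves every compact subset of $W$. Parametrized by $\sigma$, it is a curve as in Lemma 2.2.

**Case II** Every trajectory reaches $X$. Let $\phi(x,t)$, $x\in X$, be the flow of $-u/\|u\|$. It stays in the closed set $W$ and has unit speed, so it exists for all $t\ge0$. Each trajectory meets $X$ exactly once, transversally in $W$. Hence $\phi$ is a diffeomorphism of $X\times[0,\infty)$ onto $W$, that is, an infinite collar.

If (iii) fails, Case I therefore holds for every such $g$. Lemma 2.2 supplies the divergent run, and taking $f_0$ bounded below shows that (i) fails.

If $c_k$ were bounded, it would be eventually constant by (1.1). Then $f(x^k)\le F_{c_k}(x^k)$ would be bounded above, which is impossible for coercive $f_0$. □

**Remark 1** Allowing additional inequalities does not enlarge the class in (ii). Under A2, no inequality is active on $X$, because $X$ has no boundary. If an inequality $g_i$ were active somewhere on $X^+$, then $v$ would attain a positive minimum on $X^+\cap\{g_i=0\}$. The coordinates used in Lemma 1.1 allow $v$ to be decreased there, a contradiction. So no inequality is ever active, and Case II applies to $W\cap X^+$.

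## 3 Classification of feasible sets

We now decide the collar condition for hypersurfaces and space curves, and then find all dimensions in which it is automatic. A homotopy sphere is a closed manifold homotopy equivalent to the sphere of the same dimension.

**Theorem 3.1** Let $m=1$. Then $X$ has a safe description if and only if it is a homotopy sphere.

**Proof** Suppose that $\phi$ is an infinite collar. Write $W_T=\phi(X\times[T,\infty))$ and $O_R=\{x:\|x\|\ge R\}$. The set $W_0$ is closed and unbounded, with frontier $X$. For large $R$, the connected set $O_R$ misses $X$, so it lies in $W_0$. By properness and compactness there are $T$ and $R'$ with

$$
O_{R'}\subset W_T\subset O_R\subset W_0.
$$

The inclusions $O_{R'}\subset O_R$ and $W_T\subset W_0$ are homotopy equivalences. So $W_T\subset O_R$ has both a left and a right homotopy inverse. Hence $X\simeq S^{n-1}$.

Conversely, let $X$ be a homotopy sphere, and let $V$ be the compact region between $X$ and a large round sphere $S$. The closed exterior of $X$ is diffeomorphic to $V\setminus S$. It suffices to show that it is diffeomorphic to $X\times[0,\infty)$.

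For $n=2,3$, the theorems of Schoenflies and Alexander say that a smooth $(n-1)$-sphere in $R^n$ bounds a ball (see [11]). Thus $V\cong X\times[0,1]$.

For $n\ge5$, van Kampen's theorem shows that $V$ is simply connected. By Alexander duality the inside of $X$ is acyclic, so $H_*(V,X)=0$ by excision. Hence $V$ is an h-cobordism. Stallings' weak h-cobordism theorem [12] states that a smooth h-cobordism of dimension at least five, with one end removed, is diffeomorphic to the other end times $[0,1)$. This is the required statement.

For $n=4$, Perelman's theorem [13] gives $X\cong S^3$, and we use Mazur's argument [14]. Let $V'$ be the region between $X$ and a small round sphere inside it. Then $V'\cup V$ is a spherical shell. After the boundary spheres are capped with balls, gluing becomes connected sum; the gluing maps do not matter, because diffeomorphisms of $S^3$ extend over the ball [15]. Connected sum is commutative, so $V\cup V'$, glued along the round spheres, is also $S^3\times[0,1]$. The two bracketings

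$$
V\cup(V'\cup V)\cup(V'\cup V)\cup\cdots=(V\cup V')\cup(V\cup V')\cup\cdots
$$

identify the closed exterior of $X$ with $X\times[0,\infty)$. □

**Theorem 3.2** Let $n=3$ and $m=2$. Then $X$ has a safe description if and only if it is a trivial link, that is, isotopic to disjoint circles in a plane.

**Proof** Planar circles have vertical half-cylinders as an infinite collar. Diffeomorphisms of $R^3$ preserve infinite collars, so every trivial link has one.

Conversely, let $\phi$ be an infinite collar and $K$ a component of $X$. For small $t>0$, the curve $\phi(K\times\{t\})$ is a longitude of $K$. Increasing $t$ moves it, within $R^3\setminus X$, outside a ball containing $X$. It can be contracted there.

Dehn's lemma [11] states that a simple closed curve on the boundary of a 3-manifold bounds an embedded disc if it is null-homotopic in that manifold. Applied to the link exterior, it shows that $K$ bounds a disc missing the other components. Thus $K$ is an unknot split from the rest. The remaining link inherits an infinite collar, and induction completes the proof. □

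**Theorem 3.3** Let $n\ge2$ and $1\le m\le n$.

(i) If $2m\ge n+2$, every $X$ that has a description has a safe one.

(ii) If $2m\le n+1$, some $X$ has a description but no safe one.

(iii) If $X$ has a description, then $X\times\{0\}\subset R^{n+1}$ has a safe description by $m+1$ equations.

**Proof** (i) The secant and tangent directions of $X$ are smooth images of manifolds of dimension at most $2(n-m)<n-1$. By Sard's theorem, some direction $e$ is of neither kind. Then $\phi(x,t)=x+te$ is a proper embedding.

Along $X$, the sum of its normal bundle and a trivial line is the normal bundle of $X$, which the description trivializes. A stably trivial bundle is trivial if its rank exceeds the dimension of the base [16, Lemma 3.5]. Here $m-1>n-m$, so $\phi$ is an infinite collar.

(ii) For $m=1$, take two disjoint round spheres and use Theorem 3.1. For $m\ge2$, take disjoint round spheres $A\cong S^{n-m}$ and $A'\cong S^{m-1}$ with linking number $1$. Their normal bundles are trivial, of ranks $m$ and $n-m+1\ge m$.

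Define $g$ near each sphere by $m$ normal coordinates, and set $g=\mathbf 1$ outside a large ball. By relative transversality, $g$ extends smoothly with $0$ as a regular value. It describes a compact manifold $X\supset A\cup A'$.

If $\phi$ were an infinite collar, then $\phi(A\times\{t\})$ would avoid $A'$ for all $t$. For large $t$ it would lie outside a ball containing $A'$. The linking number would then be $0$, a contradiction.

(iii) The set $X\times[0,\infty)\subset R^{n+1}$ is an infinite collar. □

**Remark 2** Part (iii) can be made explicit. Suppose that $\{x:\|g(x)\|\le(m+1)\varepsilon\}$ is compact and that $N$ has full rank there. The computation after (2.1) shows that

$$
\hat g(x,t)=\frac{1+t^2}{\varepsilon}\begin{pmatrix}g(x)\\-\mathbf 1^Tg(x)\end{pmatrix}-t\mathbf 1
$$

is safe. It is polynomial if $g$ is. The price is that an admissible starting point must nearly satisfy the original equations.

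## 4 Divergence with a constant objective

The objective in Lemma 2.2 has large gradients near the constructed run. For one equation with bounded derivatives, no such objective is needed. Throughout this section $m=1$, the open ball of radius $R$ contains $X$, and $D=X^+\cap\{\|x\|\le R\}$.

**Lemma 4.1** Let $g$ be any description. If a continuous map $\varrho:D\to X$ fixes $X$ pointwise, then $X$ is a homotopy sphere.

**Proof** The function $g$ has constant sign on $S=\{\|x\|=R\}$. Orient $X$ as part of $\partial D$. If the sign is positive, then $\partial D=X$ and $[X]=0$ in $H_{n-1}(D)$. This contradicts the existence of $\varrho$.

So $\partial D=X\cup S$, and $\varrho_*[S]=\pm[X]$. Hence $X$ is connected and $\varrho|_S$ has degree $\pm1$. Such a map is surjective on the fundamental group and on homology. It follows that $X$ is a homotopy sphere. □

**Theorem 4.1** Let $m=1$, and suppose that $X$ is not a homotopy sphere. Let $g$ be a description satisfying A2, with $\nabla g$ and $\nabla^2g$ bounded on $R^n$. Take $f\equiv0$ and $B_k\equiv bE$. For every sufficiently large $b$, some run starting in $D$ satisfies $\|x^k\|\to\infty$.

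**Proof** Since $\pi=0$, all $c_k$, $k\ge0$, equal one constant $c$. Identify a compact neighborhood of $X$ in $X^+$ with $X\times[0,3\delta]$, with $v=-g$ as the second coordinate. Put $U_i=X\times[0,i\delta)$ for $i=1,2$. Below, $K$ denotes constants independent of $b$.

There is $r_0>0$ such that $v>0$ within distance $r_0$ of $X^+\setminus U_1$. Apply Taylor's inequality to $v(x-\lambda\nabla v(x))\ge0$ with a small fixed $\lambda>0$. This gives

$$
\|\nabla v(x)\|^2\le Kv(x),\qquad x\in X^+\setminus U_1. \tag{4.1}
$$

For large $b$, the solution of (1.2) at these points is

$$
d=-\frac cb\nabla v,\qquad z=-\frac{c^2}{b\gamma_0}\|\nabla v\|^2, \tag{4.2}
$$

because (4.1) shows that the linearized constraint has slack $w\ge v/2$. In particular $G\ge v^2/2$. Also

$$
|\psi+\tilde g|\le Kb^{-1}(\eta+b^{-1})\|\nabla v\|^2.
$$

By (1.5), $\tilde d=\kappa d$, where

$$
|\kappa|\le K(\eta+b^{-1})\,\frac{\|\nabla v\|^2}{\|\nabla v\|^2+bv^2/2}. \tag{4.3}
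$$

At iteration $0$, the last fraction tends to zero as $b\to\infty$, uniformly on the compact set $D\setminus U_1$. At later iterations, (4.2) and Step 5 make $\eta$ uniformly small. So $|\kappa|\le\frac12$ for large $b$, and the correction is kept.

The unit step is then $-(1+\kappa)(c/b)\nabla v$. It is shorter than $r_0$, and since $\alpha<\frac12$,

$$
v(x+d+\tilde d)\le v(x)-\alpha\frac cb\|\nabla v(x)\|^2. \tag{4.4}
$$

Thus it is accepted.

Now define an auxiliary iteration. Multiply this step by a continuous function with values in $[0,1]$ that is $0$ on $U_1$ and $1$ outside $U_2$. Update $\eta$ by Step 5, using (4.2). The $k$th auxiliary iterate is a continuous map $\Psi_k:D\to X^+$ that fixes $X$. It agrees with the true run until that run enters $U_2$. Along each step $v$ does not exceed its initial value, so $U_2$ is invariant.

Suppose that every orbit enters $U_2$. The increasing open sets $\Psi_k^{-1}(U_2)$ then cover the compact set $D$, so one of them equals $D$. Composing that $\Psi_k$ with the projection $U_2\to X$ contradicts Lemma 4.1.

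Some true run therefore avoids $U_2$. By (4.4), $\nabla v(x^k)\to0$ along it. Assumption A2 excludes a finite accumulation point, so $\|x^k\|\to\infty$. □

**Remark 3** Theorems 2.1 and 4.1 assert that divergent runs exist. They do not assert that the corresponding starting points have positive measure.

## 5 Examples

We first check that A2 alone can be satisfied in the main cases above, so that it is the boundedness hypothesis that fails.

**Lemma 5.1** Let $X$ be a connected hypersurface, a link in $R^3$, or a connected orientable submanifold of codimension two and positive dimension. Then $X$ has a description satisfying A2, with bounded first and second derivatives.

**Proof** In $S^n=R^n\cup\{\infty\}$, the manifold $X$ bounds a compact connected submanifold $\overline W$ with trivial normal bundle and with $\infty$ in its interior. For a hypersurface, take the closed exterior. In codimension two, take a connected oriented Seifert hypersurface [11, 17], and move an interior point to $\infty$ by a diffeomorphism fixing $X$.

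Choose a nonnegative Morse function on $\overline W$ that vanishes exactly on $X$ and has only interior critical points. Enclose these points and $\infty$ in a smooth closed interior disc. The complement of the disc is diffeomorphic to $W=\overline W\setminus\{\infty\}$, relative to $X$. So $W$ carries a function as in Lemma 2.1, which gives a description $g$ satisfying A2.

To bound the derivatives, let $K(\rho)\ge1$ be an increasing bound for the first two derivatives of $g$ on the ball of radius $\rho$. Choose a smooth nonincreasing $\omega>0$ with bounded derivative such that $\omega=1$ on $[0,R]$, where the ball of radius $R$ contains $X$, and

$$
\omega(\rho-1)\le\frac1{\rho K(\rho)}\quad\text{for large }\rho.
$$

Solve $\rho'=\omega(\rho)$, $\rho(0)=0$. Then $\rho'(s)$, $\rho''(s)$ and $\rho(s)/s$ are all $O(1/K(\rho(s)))$. Composing $g$ with the diffeomorphism $x\mapsto\rho(\|x\|)x/\|x\|$ gives the required description. □

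The next lower bound allows the embedding to vary as well as the equations.

**Theorem 5.1** The least $n$ for which some submanifold of $R^n$ diffeomorphic to $SO(3)$ has a description satisfying A2 is $5$. The least $n$ for which one has a safe description is $6$.

**Proof** We use cohomology modulo $2$ and a classical Mayer–Vietoris argument. Let $M\subset S^4$ be a closed connected 3-manifold, and let $\omega\in H^1(M)$. The manifold $M$ is orientable and separates $S^4$. Hence $\omega=a+b$, where $a$ extends over one side and $b$ over the other. Since $M$ bounds both sides, $a^3=b^3=0$. By Wu's formula and orientability,

$$
\omega^3=a^2b+ab^2=Sq^1(ab)=0. \tag{5.1}
$$

The generator of $H^1(SO(3))=H^1(RP^3)$ has nonzero cube. So $SO(3)$ does not embed in $R^4$.

Every closed orientable 3-manifold embeds in $R^5$ [18]. Lemma 5.1 then gives A2 with five variables, and Theorem 3.3(iii) gives a safe description with six.

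Suppose that a copy $X\subset R^5$ had an infinite collar, with image $W$. Choose a large ball containing $X$ in its interior whose boundary $S^4$ is transverse to $W$. The part of $W$ in the ball is a compact cobordism from $X$ to $W\cap S^4$. The generator $\omega\in H^1(X)$ extends over $W\cong X\times[0,\infty)$. Therefore $\omega^3\ne0$ on some component of $W\cap S^4$, contrary to (5.1). Theorem 2.1 completes the proof. □

Table 1 collects the exact values given by Theorems 3.1, 3.3 and 5.1 and Lemma 5.1.

**Table 1. Least number of variables, over all embeddings and descriptions**

| Feasible manifold | A2 holds | Safe |
|---|---|---|
| Sphere $S^k$, $k\ge1$ | $k+1$ | $k+1$ |
| Closed orientable surface of positive genus | 3 | 4 |
| Rotation group $SO(3)$ | 5 | 6 |

The obstruction also occurs for an explicit polynomial constraint. Starting from a known polynomial with two minima and no other critical point (see [19]), take

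$$
g(x)=\tfrac14-(x_1^2-1)^2-(x_1^2x_2-x_1-1)^2.
$$

Its only critical points are $(-1,0)$ and $(1,2)$. At both, $g>0$, so A2 holds. On each half-plane $\pm x_1>0$ the two bracketed expressions are coordinates, and $g\ne0$ on $x_1=0$. Thus $X$ consists of two closed curves and is not a homotopy sphere.

By Theorems 2.1 and 3.1, there is a smooth objective, uniformly as close to $\|x\|^2$ as desired and equal to it near $X$, with a run for which $\|x^k\|\to\infty$ and $c_k\to\infty$. The same holds for every other description of these two curves that satisfies A2.
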